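# The Hardest Pairwise Judge Lowers the Minimax Exponent of Semantic Entropy to Order $3^{-K/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A weak pairwise judge reveals the distribution of meanings among $n$ answers through its tree moments. For the known judges analyzed so far, trees on $2K-1$ answers determine the entropy of $K$ meanings, just as $2K-1$ moments determine a mixture. We show that the worst case over all judges is of order $3^{K/3}$. Let answers with meanings $c,d$ be declared equivalent with probability $q+\Delta B_{cd}$, and put $N_m=n^m\Delta^{2m-2}$. Every judge whose tree moments identify the entropy admits squared risk $O(N_m^{-1/m})$ in the weak regime, with $m=\lceil100\cdot3^{K/3}\rceil$. For one explicit such judge the risk is at least of order $\min\{1,N_m^{-1/m}\}$ with $m\ge3^{K/3}/4$. The same order governs unknown block models of bounded degree: with $K$ blocks, the minimax squared risk in the tree distance is of order $n^{-1/\alpha_K}$, where $\alpha_K=\Theta(3^{K/3})$. Both upper bounds follow from an inverse counting theorem for trees whose tree size and Hölder exponent are optimal up to absolute factors.

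## 1 Introduction

Semantic entropy quantifies the uncertainty of a language model by how its sampled answers spread over meanings (Kuhn et al., 2023; Farquhar et al., 2024). When a weak judge compares the answers, the attainable accuracy depends on the pattern of its errors. A homogeneous judge requires statistics of trees on $K$ answers (Yu and Liu, 2026b). A generic meaning-dependent sensitivity raises this *order* to $2K-1$ (Yu and Liu, 2026a). For three meanings and an open class of judges with pair-dependent errors, the order is four or five (Liu et al., 2026). None of these exceeds $2K-1$, the worst case for a mixture with $K$ components. How much harder can a known judge make the problem?

We answer this up to an absolute factor in the exponent. For $K\ge5$ let
$$
m_-:=\tfrac12\big(3^{\lfloor (K+1)/3\rfloor}-1\big)\ \ge\ \tfrac14\,3^{K/3},\qquad m_+:=\lceil100\cdot3^{K/3}\rceil .
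$$
The largest finite order of a judge lies between $m_-$ and $m_+$, and so does the reciprocal of the worst rate exponent (Theorem 1, Corollary 1). With twenty meanings and $n\Delta^2$ a small constant, a generic meaning-dependent judge has squared risk $O(n^{-1/39})$. The judge constructed here also identifies the entropy, but its risk is at least of order $n^{-1/1093}$.

**Table 1.** Minimax squared risk for a known judge. The first three rows were proved for $n\Delta^2\le n^{-\kappa}$, and the last two hold for $n\Delta^2\le c_1$. All rates are capped at one. Separating judges are those of finite order.

| judge | order | risk |
|---|---|---|
| homogeneous | $K$ | $N_K^{-1/(K-1)}$ |
| generic meaning-dependent | $2K-1$ | $N_{2K-1}^{-1/(2K-1)}$ |
| pair-dependent, $K=3$, two open classes | $4$ or $5$ | $N_4^{-1/3}$ or $N_4^{-1/3}+e^{-\Theta(N_5)}$ |
| every separating judge (Theorem 1) | $\le m_+$ | $\lesssim N_{m_+}^{-1/m_+}$ |
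| one separating judge (Theorem 1) | $\ge m_-$ | $\gtrsim N_{m_-}^{-1/m_-}$ |

### 1.1 Why the Order Is Exponential

In a mixture, one function of the latent class, its location, tells all components apart. For a general judge, the expected degree may tell only a few meanings apart. The next few may become visible only after one forms a polynomial in the degree and averages it over the neighbors of an answer. This can repeat.

A stage that uses a polynomial of degree $r$ multiplies the size of the trees by about $r$. It also uses up $r$ of the $K$ dimensions of the space of functions on meanings. A product of positive integers with sum $K$ is at most $3^{K/3}$, and stages with $r=3$ attain this order.

### 1.2 Contributions

1. The worst-case rate exponent and consistency threshold of semantic entropy over all known judges, up to absolute factors in the order (Theorem 1, Corollary 1). The order can be exponential even if the judge favors every true paraphrase over every false one (Proposition 1).
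2. The minimax rate $n^{-1/\alpha_K}$, with $\alpha_K=\Theta(3^{K/3})$, for learning a bounded-degree block model in the tree distance (Theorem 2).
3. An inverse counting theorem for trees that is uniform over all $K$-block models, with no condition on separation, rank or smallest mass (Theorem 3).

### 1.3 Organization

Sections 2 and 3 give the definitions and results. Sections 4 and 5 derive the upper and lower bounds for the entropy from statements proved in Appendices A–D. Section 6 reviews earlier work and Section 7 concludes. Appendices E and F prove Theorem 2 and Proposition 1.

## 2 Setup

### 2.1 Model

Let $\Theta_K$ be the closed probability simplex on $[K]$. A *judge* is a symmetric matrix $B\in[0,1]^{K\times K}$, and a *model* is a pair $W=(\theta,B)$ with $\theta\in\Theta_K$. The meanings $Z_1,\dots,Z_n$ are i.i.d. from $\theta$. Conditionally on them we observe independent verdicts
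$$
A_{ij}\sim\mathrm{Bern}(q+\Delta B_{Z_iZ_j}),\qquad i<j,\tag{1}
$$
where $q\ge0$, $\Delta>0$ and $q+\Delta\le1$. Their law is $P_W$.

For known $(q,\Delta,B)$, let $R_n^*(B)$ be the minimax squared risk of estimating $H(\theta)=-\sum_c\theta_c\log\theta_c$ over $\Theta_K$. Put $\delta:=n\Delta^2$ and $N_v:=n\delta^{v-1}$. For fixed $q_0\in(0,1/2]$, the *weak window* is
$$
q\in[q_0,1-q_0],\qquad \delta\le c_1:=q_0^2/10^4 .
$$
Constants in $\lesssim$ and $\asymp$ depend only on the quantities fixed in the statement at hand. Those in $\Theta(3^{K/3})$ are absolute.

### 2.2 Tree Moments

For a tree $T$ with $|T|$ vertices, let
$$
S_T(W):=\sum_{z\in[K]^{V(T)}}\prod_{u\in V(T)}\theta_{z_u}\prod_{uv\in E(T)}B_{z_uz_v},\qquad
\epsilon_v(W,W'):=\max_{|T|\le v}|S_T(W)-S_T(W')| .
$$
When the judge is fixed we write $\epsilon_v(\theta,\theta')$.

Let $(\mathsf Tf)(c):=\sum_dB_{cd}\theta_df(d)$. Each rooted tree $\tau$ defines a function $f_\tau$ on $[K]$ by three rules. A single vertex gives $\mathbf 1$. Gluing two trees at their roots multiplies their functions pointwise. Attaching a new root by an edge applies $\mathsf T$. Then $S_\tau=\sum_c\theta_cf_\tau(c)$.

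### 2.3 Separation and Order

Call $x\in\Theta_K$ *equitable with degree $\kappa$* if $(Bx)_c=\kappa$ whenever $x_c>0$. Summing out one leaf at a time shows that such an $x$ has $S_T=\kappa^{|T|-1}$ for every tree.

**Condition 1 (Separation).** Any two equitable distributions with the same degree have the same entropy.

A judge with this property is *separating*. For $B=\mathrm{diag}(w)$ with $w>0$, the equitable distributions are proportional to $1/w$ on a subset $I$ and have degree $1/\sum_{c\in I}w_c^{-1}$. Condition 1 therefore holds for the homogeneous judge and under the subset-sum gap of Yu and Liu (2026a).

The *order* $m(B)$ is the least $v$ such that $\epsilon_v(\theta,\theta')=0$ implies $H(\theta)=H(\theta')$. It is infinite when Condition 1 fails.

## 3 Main Results

**Theorem 1 (The Hardest Judge).** Fix $K\ge5$ and $q_0\in(0,1/2]$.

(i) For every separating judge $B$, all $n\ge2m_+$ and all $(q,\Delta)$ in (1),
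$$R_n^*(B)\le C_B\max\{1/n,\,1/N_{m_+}\}^{1/m_+}.$$

(ii) There is an explicit separating judge $B^\circ$ such that, throughout the weak window,
$$R_n^*(B^\circ)\gtrsim\min\{1,\,N_{m_-}^{-1/m_-}\}.$$

(iii) If $B$ is not separating, then $R_n^*(B)\ge c_B>0$ throughout the weak window.

Thus at $\delta=c_1$ the slowest rate among separating judges is $n^{-\Theta(3^{-K/3})}$.

**Corollary 1 (The Lowest Threshold).** Let $B$ be separating and $q_n\in[q_0,1-q_0]$. Then $R_n^*(B)\to0$ if and only if $N_{m(B)}\to\infty$. Moreover,
$$m_-\le\max_{B\text{ separating}}m(B)\le m_+ .$$
For $\Delta=n^{-\beta}$, the lowest consistency threshold of a separating judge is therefore $\beta=\frac12+\Theta(3^{-K/3})$.

### 3.1 Judges That Favor True Paraphrases

The judge $B^\circ$ accepts some false paraphrases more often than some true ones. Exponential order does not depend on this feature.

**Proposition 1 (Assortative Judges).** For $K\ge5$ there is a separating judge $B$ on $2K$ meanings with $\min_cB_{cc}>\max_{c\ne d}B_{cd}$ that satisfies the lower bound of Theorem 1(ii), with the same $m_-$.

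### 3.2 Sparse Block Models

Now let both $\theta$ and $B$ be unknown, and take $q=0$ and $\Delta=\bar d/n$ with $\bar d>0$ fixed. This is the general stochastic block model of bounded degree. Its parameters cannot be estimated uniformly consistently (Mossel et al., 2015), but its class under fractional isomorphism can. A standard distance between such classes is the *tree distance*
$$
d_{\rm tree}(W,W'):=\min_\pi\big\|\mathrm{diag}(\theta)B\pi-\pi B'\mathrm{diag}(\theta')\big\|_\square .
$$
Here $\pi$ ranges over the couplings of $\theta$ and $\theta'$, and $\|M\|_\square:=\max_{I,J}|\sum_{c\in I,d\in J}M_{cd}|$.

This is Definition 14 of Böker (2021) for step functions: a coupling defines a Markov operator, and a Markov operator tested on block indicators gives a coupling. By his Lemmas 16 and 18, it is a pseudometric that vanishes exactly when all tree moments agree.

**Theorem 2 (Minimax Rate for Sparse Block Models).** For $K\ge5$ there is a rational $\alpha_K\in[m_--1,\,m_+-1]$ such that, for every fixed $\bar d>0$, as $n\to\infty$,
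$$
\inf_{\widehat W}\sup_W\ \mathbb E_W\,d_{\rm tree}(\widehat W,W)^2\asymp n^{-1/\alpha_K}.
$$

For univariate Gaussian location mixtures, the corresponding squared Wasserstein risk is of order $n^{-1/(2K-1)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020). Accuracy $\varepsilon$ thus takes $\varepsilon^{-(4K-2)}$ samples for a mixture and $\varepsilon^{-\Theta(3^{K/3})}$ vertices for a sparse block model.

## 4 The Upper Bound

We use the moment projection of the earlier analyses, with all trees up to a given size $v$. Let $\widehat S_T$ be the average of $\prod_{e}(A_e-q)/\Delta$ over the injective embeddings of $T$ in $[n]$. Let $\widehat W$ be a measurable minimizer of $\max_{|T|\le v}|S_T(\cdot)-\widehat S_T|$ over a compact set of models that contains the truth.

**Lemma 1 (Projection).** Fix $v$ and let $\rho:=1+(q+\Delta)/\Delta^2$. For $n\ge2v$,
$$\mathbb E\,\epsilon_v(\widehat W,W)^2\lesssim n^{-1}\max\{1,\rho/n\}^{v-1}\lesssim\max\{1/n,1/N_v\}.$$

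The main task is to describe the pairs of models with close tree moments. Given $W$ and $W'$, let $\Omega=\Omega_1\sqcup\Omega_2$ be the disjoint union of their classes, and let $\mu_c$ be the mass of $c$ in its own model. Define $\mathsf T$ and $f_\tau$ on each side separately, and put
$$\phi(f):=\sum_{c\in\Omega_1}\mu_cf(c)-\sum_{c\in\Omega_2}\mu_cf(c).$$
Then $\phi(f_\tau)=S_\tau(W)-S_\tau(W')$. An *$h$-matching* is a family of disjoint cells $C_a\subseteq\Omega$ such that:

- (M0) every class outside the cells has mass at most $h$;
- (M1) $|\phi(\mathbf 1_{C_a})|\le h$ for all $a$;
- (M2) $|\mathsf T\mathbf 1_{C_b}(c)-\mathsf T\mathbf 1_{C_b}(d)|\le h$ for all $a,b$ and all $c,d\in C_a$.

A $0$-matching is a common equitable partition of the two models.

**Theorem 3 (Inverse Counting for Trees).** There is $C_K$ such that any two models on $K$ classes have an $h$-matching with
$$h=C_K\,\epsilon_{m_+}(W,W')^{1/(m_+-1)} .$$

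*Proof idea* (Appendix B). Starting from the constants, we enlarge a space of functions on $\Omega$ until it is nearly closed under products and under $\mathsf T$. One cost records both the size of the trees used and the size of their coefficients. The enlargements are scheduled so that gaining $r$ dimensions multiplies the cost by at most about $3^{r/3}$. A nearly closed space yields the cells. If the dimension exceeds $|\Omega|/2$, some function in the space vanishes on one side. Its square then exposes a class of negligible mass, which we delete. This last step gives $3^{K/3}$ in place of $3^{2K/3}$.

**Corollary 2 (Two Moduli).**

(a) For a fixed separating judge, $|H(\theta)-H(\theta')|\lesssim\epsilon_{m_+}(\theta,\theta')^{1/m_+}$.

(b) Uniformly over models on $K$ classes, $d_{\rm tree}(W,W')\lesssim\epsilon_{m_+}(W,W')^{1/(m_+-1)}$.

*Proof of Theorem 1(i).* Project onto $\Theta_K\times\{B\}$ with $v=m_+$ and return $H(\widehat\theta)$. By Corollary 2(a) and Jensen's inequality, the risk is at most a constant times $(\mathbb E\,\epsilon_{m_+}^2)^{1/m_+}$. Apply Lemma 1. ∎

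## 5 The Lower Bound

### 5.1 A Chain of Cubic Stages

**Lemma 2 (The Chain).** For $K\ge5$ there are a judge $B^\circ$ with rational entries in $(0,1)$, a set $Y\subset[K]$, a meaning $z\notin Y$, and distributions $\theta^0,\theta^1$ on $Y$ with the following properties.

(a) Every $F\subseteq[K]$ with $|F|\ge2$ contains $c,c'$ such that $B^\circ_{cd}>B^\circ_{c'd}$ for all $d\in F$.

(b) $\epsilon_{m_--1}(\theta^0,\theta^1)=0$ and $H(\theta^0)>H(\theta^1)$.

(c) $B^\circ_{zc}$ does not depend on $c\in Y$.

By (a), the only equitable distributions are the point masses, so $B^\circ$ is separating. The construction is in Appendix C.

### 5.2 The Information Between Two Models

The earlier lower bounds for general $K$ join two models by a path that preserves their moments. We avoid the path by comparing the judge with an erasure channel, a method of Polyanskiy and Wu (2017, 2020).

**Lemma 3 (Information Inequality).** Suppose that $4\Delta\le\min\{q,1-q\}$ and $\lambda:=12n\Delta^2/(q(1-q))\le1/10$. For any two models,
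$$
\mathrm{KL}(P_W\|P_{W'})\le3n\sum_{v\ge2}(17\lambda)^{v-1}\epsilon_v(W,W')^2+\lambda^3 .
$$

The hypotheses hold on the weak window, where $\lambda\le24\delta/q_0$ and $68\lambda\le1/2$. On that window we obtain, for $m\ge2$,
$$
\epsilon_{m-1}=0\ \text{ and }\ \epsilon_v\le2^v\epsilon\ \text{ for all }v\quad\Longrightarrow\quad \mathrm{KL}\le C_{m,q_0}N_m\epsilon^2+1.\tag{2}
$$

The lemma also applies to the reflected pair of Yu and Liu (2026a). Their binomial formula gives $\epsilon_{2K-2}=0$ and $\epsilon_v\le C^vs^{2K-1}$ at amplitude $s$. Their lower bound therefore extends to $\delta\le c(w,q_0)$, a range they leave open.

### 5.3 Two Points

*Proof of Theorem 1(ii) and (iii).* Write $m=m_-$. As in the homogeneous analysis, we make the difficult meanings rare. Let $\theta^j_s$ put mass $1-s$ on $z$ and mass $s\theta^j$ on $Y$. Then
$$H(\theta^0_s)-H(\theta^1_s)=s\big(H(\theta^0)-H(\theta^1)\big).$$
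Split the sum defining $S_T$ according to the set $U$ of vertices labeled in $Y$. By Lemma 2(c),
$$
S_T(\theta^j_s)=\sum_{U\subseteq V(T)}s^{|U|}(1-s)^{|T|-|U|}\,b_U\prod_{T'\text{ component of }T[U]}S_{T'}(\theta^j),
$$
where $b_U\in[0,1]$ does not depend on $j$. The terms with $|U|<m$ agree for $j=0,1$ by Lemma 2(b). Hence $\epsilon_{m-1}=0$ and $\epsilon_v\le2^vs^m$.

Take $s=\min\{1,N_m^{-1/(2m)}\}$. The divergence is bounded by (2), and the two-point bound (A.1) gives $R_n^*\gtrsim s^2$. This proves (ii).

For (iii), a pair that violates Condition 1 has $\epsilon_v=0$ for all $v$ and different entropies. Apply (2) with $\epsilon=0$, and then (A.1). ∎

*Proof of Corollary 1.* The bounds on the order are Corollary 2(a) and Lemma 2(b). Write $m=m(B)$.

If $N_m\to\infty$, project with $v=m$. By Lemma 1, $\epsilon_m(\widehat\theta,\theta)\to0$ in probability, uniformly in $\theta$. By compactness, $\sup\{|H(\theta)-H(\theta')|:\epsilon_m\le t\}\to0$ as $t\to0$. Since $H$ is bounded, the risk tends to zero.

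If $N_m$ is bounded along a subsequence, then $\delta\to0$ along it. By minimality of $m$, some pair has $\epsilon_{m-1}=0$ and different entropies. Now (2) with $\epsilon=1$ and (A.1) bound the risk away from zero.

Finally, for $\Delta=n^{-\beta}$, we have $N_m\to\infty$ exactly when $\beta<\frac12+\frac1{2m-2}$. ∎

## 6 Related Work

### 6.1 Weak Judges

Projected tree statistics, the scales $N_v$ and the use of rare meanings come from Yu and Liu (2026a,b). Liu et al. (2026) study model (1), its tree moments and its equitable points for $K=3$. Those papers find exact rates on particular families of judges. We bound the rate for every judge and locate the extreme case.

### 6.2 Tree Homomorphisms

Equality of all tree counts characterizes fractional isomorphism of graphs (Dvořák, 2010; Dell et al., 2018) and of graphons (Grebík and Rocha, 2022). Böker (2021) proves an approximate version by compactness, without a rate.

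The space spanned by rooted tree functions is a standard tool (Grohe et al., 2022), and following the growth of its dimension gives exponential upper bounds on the size of a distinguishing pattern (Seppelt, 2024). Exponential lower bounds for patterns of bounded treewidth appear in Lichter and Vinall-Smeeth (2026) and in arXiv:2612.37711. These results concern exact counts and leave gaps in the exponent. Davidson and Dym (2025) show that Hölder exponents of sum-based message-passing networks deteriorate with depth.

To our knowledge, the sharp order $3^{K/3}$ for weighted models is new, both for the tree size and for the Hölder exponent.

### 6.3 Mixtures, Block Models and Erasures

Corollary 2(b) plays the role that moment comparison plays for mixtures (Wu and Yang, 2020). Bickel et al. (2011) fit nondegenerate block models by counting acyclic patterns. Theorem 2 gives the price of uniformity over degenerate ones. Erasure comparisons have been used for reconstruction on graphs by Polyanskiy and Wu (2020), and a related percolation bound is due to Abbe and Boix-Adserà (2020).

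## 7 Conclusion

The order $2K-1$ is far from the worst case for pairwise judges. Over all judges that identify the entropy, the largest order and the reciprocal of the worst rate exponent are both $\Theta(3^{K/3})$. The same growth governs the learning of sparse block models.

### 7.1 Limitations

The bounds $m_-$ and $m_+$ differ by a factor of up to about $400$, and the value of $\alpha_K$ is not determined. The hard judges are specially constructed, so the lower bounds do not describe a typical judge. For assortative judges on $K$ meanings, we only place the largest order between $\Omega(3^{K/6})$ and $O(3^{K/3})$. The multiplicative constants depend on $K$, and those for the entropy also depend on $B$. No claim of computational efficiency is made.

### 7.2 Outlook

It would be useful to know which structural conditions on a judge force an order polynomial in $K$. Proposition 1 shows that large diagonal entries alone do not.

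# Appendix

## A General Tools

We use three classical facts.

**(A.1) Two points.** If two laws have $\mathrm{KL}\le\kappa$ and their targets are at distance at least $t$ in a pseudometric, then every estimator has squared risk at least $t^2e^{-\kappa}/16$ under one of them (Tsybakov, 2009, Thm. 2.2).

**(A.2) Linear systems.** For a fixed feasible system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times its largest violation (Hoffman, 1952).

**(A.3) Semialgebraic growth.** A positive semialgebraic function on $(0,1)$ is asymptotic to $c\,t^r$ as $t\to0$, for some $c>0$ and rational $r$ (van den Dries and Miller, 1996).

*Proof of Lemma 1.* We follow the count of Yu and Liu (2026a). Given $Z$, the variables $(A_{ij}-q)/\Delta$ are independent, with means $B_{Z_iZ_j}\in[0,1]$ and second moments at most $\rho$. So $\widehat S_T$ is unbiased.

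Vertex-disjoint embeddings give independent products. Two embeddings with $j\ge1$ common vertices have at most $j-1$ common edges, so their covariance is at most $\rho^{j-1}$. Such pairs form a fraction $O(n^{-j})$ of all pairs. Hence $\mathrm{Var}\,\widehat S_T\lesssim\sum_{j=1}^v\rho^{j-1}n^{-j}$.

To finish, use $\epsilon_v(\widehat W,W)\le2\max_{|T|\le v}|\widehat S_T-S_T(W)|$ and $\rho\le2/\Delta^2$. ∎

## B The Inverse Counting Theorem

In B.1–B.4, $\Omega$ has at most $2K$ classes and the masses on each side sum to at most one. This allows classes to be deleted. Norms are Euclidean or operator norms on $\mathbb R^\Omega$, without weights, so $\|fg\|\le\|f\|\|g\|$ and $\|\mathsf T\|\lesssim1$.

Fix $0<h\le h_0(K)$ with $h_0(K)$ small. Every construction below takes a number of steps bounded in terms of $K$, and all implied constants depend only on $K$.

### B.1 Cost

A function has *cost* $J$ if it can be written as $\sum_\tau a_\tau f_\tau$, where the rooted trees have at most $J$ edges and $\sum_\tau|a_\tau|\lesssim h^{-J}$. A subspace has cost $J$ if all its unit vectors do. The following rules are immediate.

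- A bounded linear combination has the largest cost of its terms.
- A product has the sum of the costs of its factors.
- Applying $\mathsf T$ adds $1$ to the cost.
- Multiplying by a scalar of size at most $h^{-k}$ adds $k$.
- If $f$ has cost $J\le m_+-1$, then $|\phi(f)|\lesssim h^{-J}\epsilon_{m_+}$.

Let $M_f$ denote multiplication by $f$. A subspace $V\ni\mathbf 1$ with orthogonal projector $P$ is *nearly closed* if
$$
\|(I-P)M_fP\|\lesssim h\ \text{ for all unit }f\in V,\qquad\|(I-P)\mathsf TP\|\le h .
$$

### B.2 Growing a Nearly Closed Space

**Lemma 4 (Growth).** If $\Omega\neq\emptyset$, there are subspaces $\mathbb R\mathbf 1=V_1\subset\dots\subset V_t$ such that $\dim V_i=i$, each $V_i$ has cost $6\cdot3^{i/3}$, and $V_t$ is nearly closed.

*Proof.* We add one dimension at a time and group the additions into rounds. A round starts from a space $U_0$ of dimension $i$ and cost $J$ satisfying
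$$J+6\le6\cdot3^{(i-1)/3}.\tag{3}$$
Initially $U_0=\mathbb R\mathbf 1$ and $J=0$.

*Products.* For $k=0,\dots,4$ in turn, look for unit vectors $f\in U_0$ and $g\in U_k$ with $\mathrm{dist}(fg,U_k)>h^{2^k}$. If they exist, form $U_{k+1}$ by adjoining the normalized component of $fg$ orthogonal to $U_k$. This adds at most $J+2^k$ to the cost, so
$$U_k\ \text{ has cost }\ (k+1)J+2^k-1 .$$
If $U_5$ is reached, the round ends.

*If the search fails at some $k\le4$.* Let $P$ project onto $U_k$ and put $\mathrm{lk}(f):=\|(I-P)M_fP\|$. This is a seminorm. Inserting $P+(I-P)$ between $M_f$ and $M_g$ gives
$$\mathrm{lk}(fg)\le\mathrm{lk}(f)\|g\|+\|f\|\,\mathrm{lk}(g).$$

We claim that, for $0\le j\le k$, the unit vectors of $U_j$ satisfy $\mathrm{lk}\lesssim h^{2^k-2^j+1}$. For $j=0$ this is the failure of the search. The vector adjoined to $U_j$ is $(fg-u)/a$, where $f,g,u\in U_j$ have norm at most one and $a>h^{2^j}$. The exponent therefore drops by at most $2^j$, which proves the claim. At $j=k$ it gives $\mathrm{lk}\lesssim h$.

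If also $\|(I-P)\mathsf TP\|\le h$, then $U_k$ is nearly closed and the construction stops. Otherwise some unit $g\in U_k$ has $\mathrm{dist}(\mathsf Tg,U_k)>h$. Adjoin the normalized orthogonal component of $\mathsf Tg$, which adds $2$ to the cost, and end the round.

*Accounting.* We use $r\le3^{r/3}$, valid for every positive integer $r$. A round that ends with a $\mathsf T$-step gains $r=k+1$ dimensions and has final cost $J'=rJ+2^{r-1}+1$.

- For $r=1$, $J'+6=J+8\le3^{1/3}(J+6)$.
- For $2\le r\le5$, $J'+6\le r(J+6)\le3^{r/3}(J+6)$.

A round that reaches $U_5$ gains five dimensions and has $J'+6=6J+37\le3^{5/3}(J+6)$, because $3^{5/3}>6.24$. So every round preserves (3).

Within a round, for $k\le4$, the cost of $U_k$ is at most $(k+1)(J+6)\le6\cdot3^{(i+k)/3}$, as required. The process stops because the dimension is at most $|\Omega|$. ∎

### B.3 From a Nearly Closed Space to Cells

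**Lemma 5 (Rounding).** Let $V$ be nearly closed, with projector $P$. There is a partition of $\Omega$ that satisfies (M2) with error $O(h)$ and has $\|P\mathbf 1_C-\mathbf 1_C\|\lesssim h$ for every cell $C$.

*Proof.* Let $f\in V$ be a unit vector. Since $M_f$ is symmetric,
$$M_fP-PM_f=(I-P)M_fP-PM_f(I-P)$$
has norm $O(h)$. Its $(c,d)$ entry is $(f(c)-f(d))P_{cd}$. Put
$$r(c,d):=\max_{f\in V,\ \|f\|=1}|f(c)-f(d)|=\|P(e_c-e_d)\| .$$
Then $r$ is a pseudometric and $r(c,d)|P_{cd}|\lesssim h$.

Because $\mathbf 1\in V$, we have $P_{cc}\ge1/(2K)$. Also $|P_{cc}-P_{cd}|\le r(c,d)$. So $r(c,d)\le1/(4K)$ implies $P_{cd}\ge1/(4K)$, and hence $r(c,d)\lesssim h$. For small $h$ the relation $r\le1/(4K)$ is therefore transitive. Take its equivalence classes as the cells.

Between different cells, $|P_{cd}|\lesssim h$. Together with $P\mathbf 1=\mathbf 1$, this gives $P\mathbf 1_C=\mathbf 1_C+O(h)$. It follows that $\mathsf T\mathbf 1_C=P\mathsf TP\mathbf 1_C+O(h)$. The first term on the right is a bounded vector of $V$, so it varies by $O(h)$ on each cell. ∎

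### B.4 Proof of Theorem 3

Put $J_\ell:=6\cdot3^{(\lfloor\ell/2\rfloor+1)/3}$, $E_0:=1$ and $E_\ell:=E_{\ell-1}+2J_\ell$. Summing the geometric series gives
$$
E_{2K}\le1+12\cdot3^{1/3}\Big(1+\frac2{3^{1/3}-1}\Big)3^{K/3}\le1+96\cdot3^{K/3}\le m_+-1 .
$$
We prove by induction on $\ell=|\Omega|\le2K$ that $\epsilon_{m_+}\lesssim h^{E_\ell}$ implies the existence of an $O(h)$-matching. For $\ell=0$ there is nothing to prove. For $\ell\ge1$, apply Lemma 4 and put $k:=\lfloor\ell/2\rfloor$.

*Case $t\le k$.* The space $V_t$ has cost $J_\ell$. The cells given by Lemma 5 cover $\Omega$ and satisfy (M2). They also satisfy (M1), since
$$|\phi(\mathbf 1_C)|\le|\phi(P\mathbf 1_C)|+O(h)\lesssim h^{E_\ell-J_\ell}+h\lesssim h .$$

*Case $t>k$.* One side of $\Omega$ has at most $k$ classes, so some unit vector $f\in V_{k+1}$ vanishes on that side. The function $f^2$ has cost $2J_\ell$, and therefore
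$$\min_{c\in\Omega}\mu_c\le\sum_c\mu_cf(c)^2=|\phi(f^2)|\lesssim h^{E_\ell-2J_\ell}=h^{E_{\ell-1}} .$$
Delete a class of smallest mass. Each moment of a tree with at most $m_+$ vertices changes by at most $m_+$ times that mass. The remaining pair thus has $\epsilon_{m_+}\lesssim h^{E_{\ell-1}}$, and by induction it has an $O(h)$-matching. Leave the deleted class outside the cells. It satisfies (M0), and the quantities in (M1) and (M2) do not change. This completes the induction.

Now take $h=\epsilon_{m_+}^{1/(m_+-1)}$. If $0<h\le h_0$, the induction applies. If $h>h_0$, the empty family is an $(h/h_0)$-matching. If $\epsilon_{m_+}=0$, apply the induction along a sequence $h\to0$. One of the finitely many families of cells recurs, and it is a $0$-matching. ∎

### B.5 Proof of Corollary 2

Take the $h$-matching of Theorem 3. Let $u_a$ and $u'_a$ be the masses of $C_a$ on the two sides.

(a) Suppose first that a family of cells is a $0$-matching. Then $u_a=u'_a$, and these masses sum to one. When $u_a>0$, condition (M2) with $b=a$ says that the two conditional distributions on $C_a$ are equitable with the same degree. Their entropies agree by Condition 1, so $H(\theta)=H(\theta')$ by the chain rule.

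In general, fix $B$ and one of the finitely many families of cells. Conditions (M0)–(M2) with zero error are linear equations in $(\theta,\theta')$.

If they have no solution in $\Theta_K^2$, compactness bounds $h$ below by a positive constant. The claim then follows from $0\le H\le\log K$.

Otherwise (A.2) gives a solution in $\Theta_K^2$ within $O(h)$ of $(\theta,\theta')$, and its two entropies agree. The entropy is Hölder continuous on $\Theta_K$ with every exponent below one. Hence
$$|H(\theta)-H(\theta')|\lesssim h^{(m_+-1)/m_+}\lesssim\epsilon_{m_+}^{1/m_+}.$$

(b) Put $\bar u_a:=\max\{u_a,u'_a\}$ and discard the cells with $\bar u_a=0$. For $c\in\Omega_1$ and $c'\in\Omega_2$, set $\pi^0_{cc'}:=\theta_c\theta'_{c'}/\bar u_a$ if both lie in $C_a$, and $\pi^0_{cc'}:=0$ if they share no cell. The marginals of $\pi^0$ are at most $\theta$ and $\theta'$, and its total mass is $\sum_a\min\{u_a,u_a'\}\ge1-O(h)$. So $\pi^0$ is within $O(h)$ of a coupling.

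For $c\in C_a$ and $c'\in C_b$, the $(c,c')$ entry of $\mathrm{diag}(\theta)B\pi^0-\pi^0B'\mathrm{diag}(\theta')$ equals
$$
\frac{\theta_c\theta'_{c'}}{\bar u_a\bar u_b}\Big(\bar u_a\,\mathsf T\mathbf 1_{C_b}(c)-\bar u_b\,\mathsf T\mathbf 1_{C_a}(c')\Big).
$$
The prefactor is at most one. By (M1), (M2) and the symmetry of $B$, both terms in parentheses are within $O(h)$ of
$$\sum_{d\in C_a\cap\Omega_1}\ \sum_{d'\in C_b\cap\Omega_1}\theta_dB_{dd'}\theta_{d'}.$$
Entries involving a class outside the cells are $O(h)$ by (M0). Thus $d_{\rm tree}\lesssim h$. ∎

## C The Chain

This appendix proves Lemma 2.

### C.1 Construction

Let $L:=\lfloor(K-2)/3\rfloor$. Take nested sets $Y=Y_1\supset\dots\supset Y_{L+1}$ with $|Y_i\setminus Y_{i+1}|=3$ and $|Y_{L+1}|=1$. Let $\theta^0$ give mass $4^{-i}$ to each class of $Y_i\setminus Y_{i+1}$ and mass $4^{-L}$ to $Y_{L+1}$.

For $i\le L$, the set $Y_i$ then consists of four parts of equal mass: three single classes and, last, $Y_{i+1}$. Define functions that vanish outside $Y_i$ and take these values on the four parts:
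$$
f_i=(-3,-1,1,3),\qquad p_i=(1,-1,-1,1),\qquad g_i=(-1,3,-3,1).
$$
Together with $g_0:=\mathbf 1$, they form an orthogonal basis of $L^2(\theta^0)$. Note that $g_{i-1}=1$ on $Y_i$ and that $f_i^2=5\cdot\mathbf 1_{Y_i}+4p_i$.

With $\gamma:=1/100$, put, for $c,d\in Y$,
$$
B^\circ_{cd}:=\frac12+\sum_{i=1}^L\gamma^i\big(f_i(c)g_{i-1}(d)+g_{i-1}(c)f_i(d)\big),\qquad\theta^1_c:=\theta^0_c\Big(1+\frac{g_L(c)}4\Big).
$$
These entries of $B^\circ$ lie in $[0.3,0.7]$.

Between one and three meanings $z=z_1,z_2,\dots$ remain. Put $b_{z_j}:=j/100$ and $b_c:=1/10$ for $c\in Y$. Set $B^\circ_{cd}:=b_c+b_d$ whenever $c$ or $d$ lies outside $Y$. Part (c) is immediate.

### C.2 Proof of (a)

We have $B^\circ_{cd}\ge b_c+b_d$ for all $c,d$. If $F\not\subseteq Y$, let $c'$ be the element of $F$ with the smallest $b_{c'}$. Any other $c\in F$ satisfies $B^\circ_{cd}\ge b_c+b_d>B^\circ_{c'd}$ for all $d$.

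If $F\subseteq Y$, take the largest $i$ with $F\subseteq Y_i$. Since $|F|\ge2$, we have $i\le L$, and $F$ contains $c,c'$ with $f_i(c)-f_i(c')\ge2$. On $Y_i\times Y_i$:

- the terms of index below $i$ are constant;
- the term of index $i$ is $\gamma^i(f_i(c)+f_i(d))$;
- the later terms sum to at most $18\gamma^{i+1}/(1-\gamma)<\gamma^i/5$ in absolute value.

Hence $B^\circ_{cd}-B^\circ_{c'd}>\gamma^i$ for all $d\in F$.

### C.3 Proof of (b)

The distribution $\theta^1$ replaces the four equal masses in $Y_L$ by unequal masses with the same sum. So $H(\theta^1)<H(\theta^0)$.

Let $k_i:=(3^i-1)/2$. Then $k_{i+1}=3k_i+1$ and $m_-=3k_L+1$. Give $\mathbf 1$ the weight $0$, and give $f_i,p_i,g_i$ the weights $k_i,2k_i,3k_i$. Let $\mathcal V_j$ be the span of the basis functions of weight at most $j$.

*Products.* We claim that $\mathcal V_j\mathcal V_k\subseteq\mathcal V_{j+k}$. The product of basis functions from different levels is a multiple of the one from the deeper level. The function $\mathbf 1_{Y_i}$ lies in the span of $\mathbf 1$ and the levels below $i$, so $f_i^2\in\mathcal V_{2k_i}$. Every other product within level $i$ has total weight at least $3k_i$. It lies in $\mathcal V_{3k_i}$, which is the space of all functions constant on $Y_{i+1}$.

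*Edges.* Let $\mathsf T_0$ and $\mathsf T_1$ be the operators of the two models on $Y$. By orthogonality, $\mathsf T_0\mathbf 1=\frac12\mathbf 1+\gamma f_1$. Further, $\mathsf T_0$ maps $f_i$ to a multiple of $g_{i-1}$, maps $g_i$ to a multiple of $f_{i+1}$ for $1\le i<L$, and annihilates $g_L$ and every $p_i$. Hence $\mathsf T_0\mathcal V_j\subseteq\mathcal V_{j+1}$.

Each row $B^\circ_{c\,\cdot}$, restricted to $Y$, lies in $\mathcal V_{k_L}$. So for $u\in\mathcal V_j$ with $j<2k_L$,
$$
(\mathsf T_1u-\mathsf T_0u)(c)=\tfrac14\langle g_L,\ B^\circ_{c\,\cdot}\,u\rangle_{\theta^0}=0 .
$$
By induction, a rooted tree with $e\le2k_L$ edges has the same function in both models, and this function lies in $\mathcal V_e$.

*Trees.* Let $|T|\le3k_L$, and root $T$ at a centroid. Each branch, including its edge to the root, has at most $|T|/2\le2k_L$ edges. So $f_T$ is the same in both models and lies in $\mathcal V_{3k_L-1}$. That space is orthogonal to $g_L$, which gives
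$$S_T(\theta^1)-S_T(\theta^0)=\tfrac14\langle g_L,f_T\rangle_{\theta^0}=0 .\qquad∎$$

## D The Information Inequality

This appendix proves Lemma 3.

### D.1 Comparison With Erasures

Generate the verdicts in two steps. Given $Z$, draw independent bits $\xi_{ij}\sim\mathrm{Bern}((1+B_{Z_iZ_j})/3)$. Given the bits, draw independent $A_e\sim\mathrm{Bern}(\psi(\xi_e))$, where $\psi(y):=q-\Delta+3\Delta y$. The result has law (1), and the second step does not depend on the model.

For $y\in[0,1]$ we have $\psi(y)(1-\psi(y))\ge\frac38q(1-q)$. Write $\mathrm{kl}$ for the divergence between Bernoulli laws. The $\chi^2$ bound and Pinsker's inequality give
$$
\mathrm{kl}(\psi(y),\psi(y'))\le\frac{24\Delta^2(y-y')^2}{q(1-q)}\le\frac\lambda n\,\mathrm{kl}(y,y').\tag{4}
$$

Let $\xi_e^*$ reveal $\xi_e$ with probability $\lambda/n$ and be blank otherwise, independently of everything else. Replace the observations $A_e$ by $\xi_e^*$, one pair at a time. At each step let $O$ denote the observations on the other pairs. Let $y,y'$ be the conditional probabilities of $\xi_e=1$ given $O$ in the two models.

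By the chain rule, observing $A_e$ adds $\mathbb E\,\mathrm{kl}(\psi(y),\psi(y'))$ to the divergence of $O$, while observing $\xi^*_e$ adds $(\lambda/n)\mathbb E\,\mathrm{kl}(y,y')$. By (4), no replacement decreases the divergence.

At the end, the revealed pairs form an Erdős–Rényi graph $G(n,\lambda/n)$, and the bits on different components are independent. Thus
$$
\mathrm{KL}(P_W\|P_{W'})\le\mathbb E\sum_{G\text{ component}}\mathrm{KL}_G ,
$$
where $\mathrm{KL}_G$ is the divergence between the two laws of $(\xi_e)_{e\in E(G)}$. If $G$ has $k$ edges, each outcome has probability in $[3^{-k},(2/3)^k]$ in both models.

### D.2 Tree Components

Let $G$ be a tree on $v$ vertices. The probability of an outcome is the expectation of a product of factors $(1+B_{Z_iZ_j})/3$ and $(2-B_{Z_iZ_j})/3$. Expanding gives a combination of forest moments whose coefficients have absolute sum at most one. Each forest moment is a product of at most $v$ tree moments in $[0,1]$.

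The two probabilities of an outcome therefore differ by at most $v\epsilon_v$, and the $\chi^2$ bound gives $\mathrm{KL}_G\le6^{v-1}v^2\epsilon_v^2$. The expected number of such components is at most
$$\binom nvv^{v-2}(\lambda/n)^{v-1}\le ne^v\lambda^{v-1}/v^2 .$$
Since $e<3$ and $6e<17$, summing over $v$ gives the first term of the lemma.

### D.3 Components With a Cycle

For these we use $\mathrm{KL}_G\le|E(G)|\log2$. Every edge of such a component is the first edge of a path $v_1,\dots,v_k$, with $k\ge3$, whose last vertex is adjacent to one of $v_1,\dots,v_{k-2}$. For an edge on a cycle, follow the cycle. For a bridge, walk to a cycle and then around it.

The expected number of these edges is thus at most $\sum_{k\ge3}(k-2)\lambda^k=\lambda^3/(1-\lambda)^2$. For $\lambda\le1/10$ their contribution is at most $\lambda^3$. ∎

## E Sparse Block Models

This appendix proves Theorem 2.

### E.1 Finitely Many Trees Control All Trees

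**Lemma 6.** There are $D\ge m_+$ and $C\ge1$, depending only on $K$, such that $\epsilon_v\le C^{2v}\epsilon_D$ for all $v$ and all pairs of models.

*Proof.* Regard each $f_\tau$ as a vector, indexed by $\Omega$, of polynomials in $(\theta,B,\theta',B')$. By Hilbert's basis theorem, the module generated by these vectors over the polynomial ring is generated by finitely many of them, say $f_{\tau_1}=\mathbf 1,f_{\tau_2},\dots,f_{\tau_r}$. Choose $D\ge m_+$ with $|\tau_i|\le D$ for all $i$.

Each $f_{\tau_i}f_{\tau_j}$ and each $\mathsf Tf_{\tau_i}$ is a rooted tree function, and hence a polynomial combination of the generators. On the compact parameter set, the coefficients of each of these finitely many combinations have absolute sum at most some $C\ge1$.

By induction over the two tree operations, a rooted tree with $e\ge1$ edges has a representation whose coefficients have absolute sum at most $C^{2e-1}$. Apply $\phi$. ∎

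### E.2 The Exponent

For $0<\sigma\le1/2$ let $W_\sigma:=(\theta,\frac12\mathbf 1\mathbf 1^\top+\sigma B)$. The constant matrix cancels in the definition of the tree distance, so
$$d_{\rm tree}(W_\sigma,W'_\sigma)=\sigma\,d_{\rm tree}(W,W').$$
Expanding the product over edges gives
$$
S_T(W_\sigma)=\sum_{F\subseteq E(T)}2^{-|E(T)\setminus F|}\sigma^{|F|}\prod_{T'\text{ component of }(V(T),F)}S_{T'}(W).\tag{5}
$$

Define
$$\omega(t):=\max\{d_{\rm tree}(W,W'):\epsilon_D(W,W')\le t\}.$$
This function is semialgebraic by the Tarski–Seidenberg theorem. Corollary 2(b) gives $\omega(t)\lesssim t^{1/(m_+-1)}$.

For a lower bound, take $W^j=(\theta^j,B^\circ)$ from Lemma 2. Their entropies differ, so some tree moment differs by Corollary 2(a), and hence $d_{\rm tree}(W^0,W^1)>0$. In (5), the terms with $|F|\le m_--2$ agree for the two models. Thus $\epsilon_D(W^0_\sigma,W^1_\sigma)\le2^D\sigma^{m_--1}$, which gives $\omega(t)\gtrsim t^{1/(m_--1)}$.

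By (A.3), $\omega(t)\asymp t^{1/\alpha_K}$ on $(0,1]$ for a rational $\alpha_K\in[m_--1,m_+-1]$.

### E.3 The Risk

For the upper bound, project onto the set of all models with $v=D$. Here $\rho=1+n/\bar d$, so Lemma 1 gives $\mathbb E\,\epsilon_D^2\lesssim1/n$. Since $d_{\rm tree}\lesssim\epsilon_D^{1/\alpha_K}$, Jensen's inequality gives $\mathbb E\,d_{\rm tree}^2\lesssim n^{-1/\alpha_K}$.

For the lower bound, let $W,W'$ attain $\omega(n^{-1/2})$. The sparse graphs generated by $W_\sigma$ and $W'_\sigma$ have the laws (1) of $W$ and $W'$ with $q=\bar d/(2n)$ and $\Delta=\sigma\bar d/n$. For $\sigma\le1/8$ and $n\ge\bar d$, we have $4\Delta\le q\le1/2$ and $\lambda\le48\bar d\sigma^2$.

Fix $\sigma$ small enough in terms of $(K,\bar d)$. Lemmas 3 and 6 then give
$$\mathrm{KL}\le3\sum_{v\ge2}(17\lambda)^{v-1}C^{4v}+\lambda^3\le1 .$$
By (A.1), the risk is at least a constant times $\sigma^2\omega(n^{-1/2})^2\asymp n^{-1/\alpha_K}$. ∎

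## F Assortative Judges

This appendix proves Proposition 1. Replace each meaning $c$ of $B^\circ$ by two twins $(c,+1)$ and $(c,-1)$, and put
$$
\widetilde B_{(c,a),(d,b)}:=B^\circ_{cd}+ab\,\Lambda_c\mathbf 1\{c=d\}.
$$
Choose $\Lambda_1,\dots,\Lambda_K$ algebraically independent over $\mathbb Q$ and all larger than a large constant $\Lambda>1$. Then every diagonal entry exceeds every off-diagonal entry.

The judge is $\frac12\mathbf 1\mathbf 1^\top+\sigma\widetilde B$ with $\sigma:=1/(2+2\max_c\Lambda_c)$. Its entries lie in $[0,1]$. This affine change preserves equitable distributions and equality of their degrees, so it suffices to check Condition 1 for $\widetilde B$.

### F.1 Separation

Take an equitable distribution for $\widetilde B$ with degree $\kappa$, and let $x$ be its marginal on $[K]$. Let $I$ be the set of meanings with exactly one twin in the support, and $F$ the set with both.

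Subtracting the equations of two twins shows that twins in $F$ have equal mass. Hence
$$
(B^\circ x)_c=\kappa\quad(c\in F),\qquad(B^\circ x)_c+\Lambda_cx_c=\kappa\quad(c\in I).
$$

Suppose $|F|\ge2$. Then $\kappa\le1$, so $I$ carries mass at most $K/\Lambda$. Take $c,c'\in F$ from Lemma 2(a), and let $\eta>0$ be the smallest of the finitely many gaps in that statement. Then
$$0=(B^\circ x)_c-(B^\circ x)_{c'}\ge\eta(1-K/\Lambda)-K/\Lambda ,$$
which is false for large $\Lambda$. So $|F|\le1$.

Let $Q$ be the restriction of $B^\circ+\mathrm{diag}(\Lambda_c\mathbf 1\{c\in I\})$ to $I\cup F$. Since $|F|\le1$ and $B^\circ_{cc}>0$, the matrix $Q$ is positive definite for large $\Lambda$. From $Qx=\kappa\mathbf 1$ we get $1/\kappa=\mathbf 1^\top Q^{-1}\mathbf 1$. This is a rational function of $(\Lambda_1,\dots,\Lambda_K)$ with rational coefficients. Its derivative in $\Lambda_c$ is $-(x_c/\kappa)^2\neq0$ for $c\in I$ and zero otherwise.

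If two equitable distributions have the same degree, algebraic independence forces their rational functions to be identical. They therefore have the same set $I$ and the same masses on $I$. In each of them, any remaining mass is split equally between two twins. Their entropies agree.

### F.2 The Lower Bound

Split every mass of $\theta^0_s$ and $\theta^1_s$ equally between its twins. Both entropies increase by $\log2$. By induction, the rooted tree functions do not depend on the sign of the twin. The tree moments are therefore those of $\theta^j_s$ under the judge $\frac12\mathbf 1\mathbf 1^\top+\sigma B^\circ$.

That judge satisfies Lemma 2(c), and it satisfies Lemma 2(b) by (5). As in Section 5.3, we get $\epsilon_{m_--1}=0$ and $\epsilon_v\le2^vs^{m_-}$. The bound follows from (2) and (A.1). ∎
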